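# A DIMENSION-FREE SEARCH ALGORITHM FOR THE TRADE-OFF PORTFOLIO MODEL WITH SENSITIVITY OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off model of Bai, Wei and Li minimizes $\tau$ times the variance of a portfolio plus the spread of its parameter sensitivities. Their accelerated gradient algorithm finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ convex subproblems, provided that an auxiliary sequence stays bounded. We give a deterministic algorithm that solves subproblems of the same form and branches on their Lagrange multipliers. Let $D$ bound the $\ell_1$ norm of the feasible portfolios, so that $D=1$ without short sales. With $N$ exactly solved subproblems, and no assumption on the iterates, the algorithm returns a portfolio whose squared stationarity residual is $O(D^2/(\tau^2N\log^3N))$. The objective value of the same portfolio is within $O(D^2/(\tau\log^3N))$ of the global minimum. The hidden constants are large, but they depend neither on the number of assets nor on the covariance matrix. For fixed $\tau$ and $D$, an $\epsilon$-stationary point therefore costs $O(\epsilon^{-2}/\log^3(1/\epsilon))$ subproblems, and a global $\eta$-minimizer costs $2^{O(\eta^{-1/3})}$. Under the Exponential Time Hypothesis, no deterministic algorithm finds a global $\eta$-minimizer in time $2^{o(\eta^{-1/3})}$ times a polynomial in the input length.

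## 1. Introduction.

The mean-variance model of Markowitz [15] depends on estimated parameters, and its solution can react strongly to errors in them. Cui, Zhu, Li and Sun [7] limited this effect by bounding the derivatives of the portfolio variance with respect to the individual standard deviations. Bai, Wei and Li [2] replaced these bounds by a term in the objective: the largest sensitivity minus the smallest. The resulting model is non-convex and non-smooth.

The main theorem of [2] concerns a variant of the accelerated gradient (AG) algorithm of Ghadimi and Lan [8]. If an auxiliary sequence is bounded, the variant reaches an $\epsilon$-stationary point after $O(\epsilon^{-2})$ convex subproblems. Later composite methods [12, 13] need no such hypothesis and improve the dependence on the curvature, but their bounds remain of order $\epsilon^{-2}$. This order is optimal for general-purpose methods. Carmon et al. [6] proved this for smooth problems. Hamaguchi, Marumo and Takeda [10] recently proved it for deterministic proximal methods, even when the smooth term is a known quadratic and the domain is bounded.

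Better bounds are known when they may depend on the dimension or the instance. Vavasis [17] and Bubeck and Mikulincer [5] lowered the exponent for smooth functions in fixed dimension, but their gains disappear once the dimension exceeds $\log(1/\epsilon)$. The Łojasiewicz inequality gives faster asymptotic rates on each fixed instance [1], with constants that depend on the instance.

Global solutions of sensitivity and marginal risk models are usually computed by branch-and-bound [7, 18]. The guarantees in [14, 16] for non-convex quadratic programs are exponential in the number of negative eigenvalues, whereas in the present model every restricted asset can contribute a negative direction. For a single quadratic form on the simplex, the scheme of Bomze and de Klerk [4] uses $n^{O(1/\eta)}$ grid points for accuracy $\eta$.

In this paper, we improve both the rate and the conclusion of the theorem in [2], and we remove its boundedness hypothesis. Let $\Phi$ be the objective, $\Phi^*$ its minimum, $\tau>0$ the weight of the variance, and $D$ a bound on the $\ell_1$ norm of the feasible portfolios. Theorem 4.4 shows that $N$ exactly solved convex subproblems yield a feasible $\hat x$ with

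$$
\operatorname{dist}(0,\partial\Phi(\hat x))^2\le \frac{C D^2}{\tau^2N\log^3N},\qquad 
\Phi(\hat x)-\Phi^*\le \frac{C D^2}{\tau\log^3N},
$$

where $C$ is an absolute constant. To our knowledge, these are the first $o(\epsilon^{-2})$ stationarity bound and the first global approximation scheme for this model whose subproblem counts are independent of the number of assets. There is no conflict with [10], since we use the explicit form of the sensitivities. Theorem 5.1 shows that, under the Exponential Time Hypothesis (ETH), an algorithm whose running time is polynomial in $N$ and the input length cannot improve the order $1/\log^3N$ of the objective gap.

Two ideas come from earlier work. Warm-starting a descent method by a global search is due to Vavasis [17], who used a grid. Guessing part of an optimal solution, with a potential that limits the number of guesses, is familiar from the rounding of semidefinite hierarchies [3, 9]. Our contribution is a branching rule, driven by the multipliers of a convex majorant, whose search tree has size independent of the dimension. We combine it with a refinement that uses the variance term to reach the exponent $3$.

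The gain for stationarity is logarithmic. We do not lower the exponent $2$ of $1/\epsilon$, and we do not claim that the stationarity bound is optimal. The constant $C$ is far too large to predict practical performance.

Section 2 fixes the notation and states the result of [2]. Section 3 constructs the convex subproblems. Section 4 presents the algorithm and its convergence rate, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries.

Vectors are columns, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$th unit vector, and logarithms have base $2$. Consider $n$ assets with mean return vector $\mu$, covariance matrix $\Sigma\succeq0$ and standard deviations $\sigma_i=\sqrt{\Sigma_{ii}}>0$. The feasible set

$$
X=\Big\{x\in\mathbb R^n:\ \langle\mu,x\rangle\ge\rho,\ \sum_i x_i=1,\ l\le x\le u\Big\}
$$

is assumed nonempty, with $l,u\in\mathbb R^n$. Let $D\ge\max_{x\in X}\|x\|_1$. If $l\ge0$, we can take $D=1$.

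**Definition 2.1.** [2, 7] The *sensitivity* of asset $i$ is

$$
S_i(x)=\frac{2x_i(\Sigma x)_i}{\sigma_i}=x^T\Sigma_ix,\qquad \Sigma_i=\frac{e_ie_i^T\Sigma+\Sigma e_ie_i^T}{\sigma_i}.
$$

Let $S$ be a nonempty set of $m\le n$ *restricted* assets, let $\tau>0$, and let $\mathcal I$ be the indicator function of $X$. The trade-off model is

$$
\Phi^*=\min_x\ \Phi(x),\qquad \Phi(x)=\tau x^T\Sigma x+\max_{i\in S}S_i(x)-\min_{i\in S}S_i(x)+\mathcal I(x).\tag{TMV}
$$

Put $\theta=\max_{i\in S}\|\Sigma_i\|$. In [2] the objective is split as $\Phi=\Psi+\chi$, where $\Psi(x)=\tau x^T\Sigma x-2\theta\|x\|^2$ and

$$
\chi(x)=\max_{i\in S}\{S_i(x)+\theta\|x\|^2\}+\max_{i\in S}\{-S_i(x)+\theta\|x\|^2\}+\mathcal I(x)
$$

is convex. The set $\partial\Phi(x)=\nabla\Psi(x)+\partial\chi(x)$ is the Fréchet subdifferential of $\Phi$, so it does not depend on the splitting.

**Definition 2.2.** A point $x\in X$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial\Phi(x))\le\epsilon$. It is a *global $\eta$-minimizer* if $\Phi(x)\le\Phi^*+\eta$.

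**Definition 2.3.** A *subproblem* is a problem of the form

$$
\min_{x\in X}\ \Big\{f_0(x)+\max_{i\in S}f_i(x)+\max_{i\in S}\tilde f_i(x)\Big\},
$$

where $f_0,f_i,\tilde f_i$ are convex quadratic functions.

Each iteration of the algorithm in [2] solves one subproblem. As in [2], we count exactly solved subproblems. The main theorem of that paper, quoted only for comparison, is as follows.

**Theorem 2.4.** [2, Theorem 4.2] *Suppose that the auxiliary sequence of the modified AG algorithm is bounded, and let $M$ bound the Euclidean norm on this sequence and on $X$. Let $x^*$ solve (TMV), and put $L_f=4\theta$ and $L_\Psi=2\tau\|\Sigma\|+4\theta$. Then the gradient mappings $\mathcal G_k$ satisfy*

$$
\min_{k\le N}\|\mathcal G_k\|^2\le\frac{24L_\Psi(L_f+2L_\Psi)}{N+2}\big(\|x^*\|^2+2M^2\big).\tag{1}
$$

By [2, Lemma 4.1], the $k$th subproblem solution is $\frac32\|\mathcal G_k\|$-stationary. We also need two standard facts.

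**Lemma 2.5.** *(i) Let $A$ be a matrix and $c\ge0$. If $H-c\|A\cdot\|^2$ is convex on $X$ and $\bar x$ minimizes $H$ on $X$, then $H(z)\ge H(\bar x)+c\|A(z-\bar x)\|^2$ for all $z\in X$.*

*(ii) Let $\lambda>0$ be such that $\Phi+\lambda\|\cdot\|^2$ is convex. Let $x_{t-1}\in X$ and*

$$
x_t\in\arg\min_x\{\Phi(x)+\lambda\|x-x_{t-1}\|^2\},\qquad G_t=2\lambda(x_{t-1}-x_t).\tag{2}
$$

*Then $G_t\in\partial\Phi(x_t)$ and $\|G_t\|^2\le4\lambda(\Phi(x_{t-1})-\Phi(x_t))$.*

*Proof.* For $0<t<1$,

$$
H(\bar x)\le H(\bar x+t(z-\bar x))\le(1-t)H(\bar x)+tH(z)-ct(1-t)\|A(z-\bar x)\|^2.
$$

Subtract $H(\bar x)$, divide by $t$ and let $t\downarrow0$ to get (i). In (ii), the inclusion is the optimality condition of (2). The inequality follows by comparing the objective values in (2) at $x_t$ and $x_{t-1}$. $\square$

## 3. Convex majorants of the trade-off model.

Let $A=\Sigma^{1/2}$ and $a_i=Ae_i/\sigma_i$. Then

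$$
\|a_i\|=1,\qquad x^T\Sigma x=\|Ax\|^2,\qquad S_i(x)=2x_i\langle a_i,Ax\rangle.\tag{3}
$$

We use this factorization in two ways.

### 3.1. Convexification by the variance.

**Lemma 3.1.** *For every $y\in\mathbb R^n$, the functions*

$$
\Phi(x)+\frac4\tau\|x-y\|^2\qquad\text{and}\qquad\Phi(x)+\frac8\tau\|x-y\|^2-\frac\tau2\|Ax\|^2
$$

*are convex. Minimizing $\Phi+\frac4\tau\|\cdot-y\|^2$ or $\Phi+\frac8\tau\|\cdot-y\|^2$ is a subproblem.*

*Proof.* For $\gamma>0$, put $c_\gamma(x)=\gamma\|Ax\|^2+\gamma^{-1}\|x-y\|^2$. By (3), $|S_i(x)|\le\gamma\|Ax\|^2+\gamma^{-1}\|x\|^2$, so the quadratic functions $\pm S_i+c_\gamma$ are convex. On $X$,

$$
\Phi(x)+\frac2\gamma\|x-y\|^2=(\tau-2\gamma)\|Ax\|^2+\max_{i\in S}\{S_i(x)+c_\gamma(x)\}+\max_{i\in S}\{-S_i(x)+c_\gamma(x)\}.
$$

Take $\gamma=\tau/2$ and $\gamma=\tau/4$. $\square$

### 3.2. A majorant with two centers.

Let $y\in\mathbb R^n$ be a guess for an optimal portfolio $x^*$, and let $v\in\mathbb R^n$ be a separate guess for $Ax^*$. For $\alpha>0$, define

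$$
r_i(x)=\alpha(x_i-y_i)^2+\alpha^{-1}\langle a_i,Ax-v\rangle^2
$$

and consider

$$
\min_{x\in X}\ U(x)=\tau\|Ax\|^2+\max_{i\in S}\{S_i(x)+r_i(x)\}+\max_{i\in S}\{-S_i(x)+r_i(x)\}.\tag{4}
$$

The quadratic part of $\pm S_i+r_i$ is $(\alpha^{1/2}x_i\pm\alpha^{-1/2}\langle a_i,Ax\rangle)^2$. Hence (4) is a subproblem.

Let $x^+$ solve (4). The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So there are probability vectors $p,q$, supported on the indices that attain the two maxima at $x^+$, such that $x^+$ minimizes

$$
\mathcal L(x)=\tau\|Ax\|^2+\sum_{i\in S}p_i\big(S_i(x)+r_i(x)\big)+\sum_{i\in S}q_i\big(-S_i(x)+r_i(x)\big)
$$

over $X$. These are the Lagrange multipliers of the epigraph form of (4). Extend them by zeros to $\mathbb R^n$, and put

$$
\pi=\frac{p+q}2,\qquad W=\sum_{i\in S}\pi_ia_ia_i^T.\tag{5}
$$

Then $\pi$ is a probability vector, $W\succeq0$ and $\operatorname{tr}W=1$.

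**Lemma 3.2.** *For every $z\in X$,*

$$
\Phi(x^+)+\tau\|A(z-x^+)\|^2\le\Phi(z)+2\alpha\sum_i\pi_i(z_i-y_i)^2+\frac2\alpha\big\langle Az-v,W(Az-v)\big\rangle.\tag{6}
$$

*Proof.* Since $r_i\ge0$, we have $\Phi(x^+)\le U(x^+)=\mathcal L(x^+)$. The function $\mathcal L-\tau\|A\cdot\|^2$ is convex, so Lemma 2.5(i) gives

$$
\mathcal L(x^+)+\tau\|A(z-x^+)\|^2\le\mathcal L(z).
$$

Finally, $\sum_i(p_i-q_i)S_i(z)\le\max_{i\in S}S_i(z)-\min_{i\in S}S_i(z)$. Therefore $\mathcal L(z)\le\Phi(z)+2\sum_i\pi_ir_i(z)$, which is the right-hand side of (6). $\square$

The errors in (6) are weighted averages, and the weights are known without knowing $z$. If $x^+$ is much worse than $z$, the weights indicate the directions in which the centers should be corrected.

## 4. The search algorithm.

We first define the corrections and bound their number. We then build a search from them and derive the convergence rate.

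### 4.1. Moves.

A vector $\xi\in\mathbb Z^{2n}$ is a *move of type $(j,t)$*, where $j,t\ge1$ are integers, if it has exactly $t$ nonzero entries, each of them is $\pm j$, and all of them lie in the first $2^jt$ positions. Such a move has $\|\xi\|_1=jt$. Let $\mathcal M$ be the set of all moves.

**Lemma 4.1.** *(i) $\sum_{\xi\in\mathcal M}16^{-\|\xi\|_1}\le5/8$.*

*(ii) Let $\omega_1\ge\dots\ge\omega_{2n}\ge0$ with $\sum_i\omega_i\le1$, and let $d\in\mathbb R^{2n}$ satisfy $\sum_i\omega_id_i^2>6$. Then there is $\xi\in\mathcal M$ such that, for every $i$,*

$$
|d_i-\xi_i|=|d_i|-|\xi_i|,\qquad(d_i-\xi_i)^2\le d_i^2-|\xi_i|.\tag{7}
$$

*Proof.* (i) There are at most $2^t\binom{2^jt}{t}$ moves of type $(j,t)$. For $j=1$, the bound $\binom{2t}t\le4^t/2$ shows that they contribute at most $\frac12\sum_{t\ge1}2^{-t}=\frac12$. For $j\ge2$, the bound $\binom{2^jt}t\le(3\cdot2^j)^t$ gives a contribution of at most

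$$
\sum_{j\ge2}\sum_{t\ge1}(6\cdot8^{-j})^t\le\sum_{j\ge2}7\cdot8^{-j}=\frac18.
$$

(ii) Put $\omega_{2n+1}=0$. Summation by parts gives

$$
\sum_i\omega_id_i^2=\sum_{r=1}^{2n}(\omega_r-\omega_{r+1})\sum_{i\le r}d_i^2,\qquad\sum_{r=1}^{2n}(\omega_r-\omega_{r+1})\,r\le1.
$$

Hence $\sum_{i\le r}d_i^2>6r$ for some $r$. For integers $j\ge1$, let $J_j=\{i\le r:|d_i|\ge j\}$. Since

$$
d_i^2\le(\lfloor|d_i|\rfloor+1)^2=1+\sum_{1\le j\le|d_i|}(2j+1),
$$

we obtain $6r<r+\sum_{j\ge1}(2j+1)|J_j|$. Because $\sum_{j\ge1}(2j+1)2^{-j}=5$, there is a $j$ with $t:=|J_j|>2^{-j}r$.

Put $\xi_i=j\operatorname{sign}(d_i)$ for $i\in J_j$, and $\xi_i=0$ otherwise. Since $t\ge1$ and $r<2^jt$, this is a move of type $(j,t)$. Each nonzero $\xi_i$ has the sign of $d_i$ and satisfies $|\xi_i|\le|d_i|$. This gives the equality in (7), and also $(d_i-\xi_i)^2\le d_i^2-\xi_i^2\le d_i^2-|\xi_i|$. $\square$

### 4.2. Search and refinement.

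**Algorithm 4.1.** $\mathrm{Search}(y,v,h,g,b)$

**Step 0.** Input centers $y,v\in\mathbb R^n$, step sizes $h,g>0$ and an integer budget $b\ge0$.

**Step 1.** Solve (4) with $\alpha=g/h$. Record its solution $x^+$, and form $\pi$ and $W$ by (5).

**Step 2.** Write $W=Q\operatorname{diag}(w)Q^T$ with $Q$ orthogonal. Choose a permutation matrix $P$ such that $\omega=\frac12P^T(\pi,w)\in\mathbb R^{2n}$ is nonincreasing.

**Step 3.** For each $\xi\in\mathcal M$ with $\|\xi\|_1\le b$, write $P\xi=(\xi',\xi'')$ with $\xi',\xi''\in\mathbb Z^n$, and call

$$
\mathrm{Search}\big(y+h\xi',\ v+gQ\xi'',\ h,\ g,\ b-\|\xi\|_1\big).
$$

The output is the list of all recorded points. Apart from its subproblem and the listing of its moves, a call needs one eigenvalue decomposition and one sort.

**Lemma 4.2.** *$\mathrm{Search}(y,v,h,g,b)$ solves at most $16^b$ subproblems. If $z\in X$ satisfies*

$$
\frac{\|z-y\|_1}h+\frac{\|Az-v\|^2}{g^2}\le b,\tag{8}
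$$

*then some recorded point $x^+$ satisfies*

$$
\Phi(x^+)+\tau\|A(z-x^+)\|^2\le\Phi(z)+24gh.\tag{9}
$$

*Proof.* For $b=0$ there is one subproblem. For $b\ge1$, induction and Lemma 4.1(i) bound their number by $1+\frac58\cdot16^b\le16^b$.

Call a node of the recursion *good* if its own centers and budget satisfy (8). The root is good. Choose a good node $(y,v,b)$ with the smallest budget. At this node put

$$
d'=\frac{z-y}h,\qquad d''=\frac{Q^T(Az-v)}g,\qquad d=P^T(d',d'').
$$

The left-hand side of (8) equals $\|d'\|_1+\|d''\|^2$. Since $\alpha=g/h$, inequality (6) becomes

$$
\Phi(x^+)+\tau\|A(z-x^+)\|^2\le\Phi(z)+4gh\sum_i\omega_id_i^2.
$$

It therefore suffices to show that $\sum_i\omega_id_i^2\le6$.

Suppose not. The entries of $\omega$ are nonnegative and sum to $1$, so Lemma 4.1(ii) provides a move $\xi$ satisfying (7). Then

$$
0\le\|d'-\xi'\|_1+\|d''-\xi''\|^2\le\|d'\|_1+\|d''\|^2-\|\xi\|_1\le b-\|\xi\|_1.
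$$

Thus $\|\xi\|_1\le b$, and Step 3 makes the call that belongs to $\xi$. The same chain shows that this call is good. Its budget is smaller than $b$, a contradiction. $\square$

Suppose that $\|z-y\|_1\le B$ and $\|Az-v\|\le R$. A search with $h=B/k$, $g=R/\sqrt k$ and $b=2k$ then has error $24BRk^{-3/2}$. The second term on the left of (9) turns this error into a smaller value of $R$, so the search can be repeated with better accuracy.

**Algorithm 4.2.** $\mathrm{Refine}(y,B,s)$

**Step 0.** Input $y\in\mathbb R^n$, $B>0$ and an integer $s\ge0$. Put $R_j=4\cdot8^{-j}B/\tau$ and $k_j=4^{j+2}$.

**Step 1.** Compute a minimizer $x^0$ of $\Phi(x)+\frac8\tau\|x-y\|^2$, and let $\mathcal X_0=\{x^0\}$.

**Step 2.** For $j=1,\dots,s$, let

$$
\mathcal X_j=\bigcup_{x\in\mathcal X_{j-1}}\mathrm{Search}\Big(y,\ Ax,\ \frac B{k_j},\ \frac{R_{j-1}}{\sqrt{k_j}},\ 2k_j\Big).
$$

**Step 3.** Return a point $\bar x$ that minimizes $\Phi$ over $\mathcal X_0\cup\dots\cup\mathcal X_s$.

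**Lemma 4.3.** *$\mathrm{Refine}(y,B,s)$ solves at most $K_s:=2^{171(4^s-1)}$ subproblems. Its output satisfies*

$$
\Phi(\bar x)\le\Phi(z)+\frac{16B^2}{\tau\,64^{s}}\qquad\text{for all }z\in X\text{ with }\|z-y\|_1\le B.\tag{10}
$$

*Proof.* By Lemma 4.2, both $|\mathcal X_j|$ and the number of subproblems in stage $j$ are at most

$$
2^{8(k_1+\dots+k_j)}=2^{\frac{512}3(4^j-1)}.
$$

For $s=0$ the total is $1=K_0$. For $s\ge1$ it is at most twice the bound for $j=s$. This is at most $K_s$, because $(4^s-1)/3\ge1$.

Fix $z$ as in (10). If $\Phi(\bar x)<\Phi(z)$, there is nothing to prove. So assume that every computed point has value at least $\Phi(z)$. We show by induction that $\mathcal X_j$ contains a point $x^j$ with

$$
\Phi(x^j)-\Phi(z)\le\tau R_j^2,\qquad\|A(z-x^j)\|\le R_j.\tag{11}
$$

For $j=0$, Lemmas 3.1 and 2.5(i) give

$$
\Phi(x^0)-\Phi(z)+\frac\tau2\|A(z-x^0)\|^2\le\frac8\tau\|z-y\|^2\le\frac\tau2R_0^2.
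$$

Since $\Phi(x^0)\ge\Phi(z)$, both inequalities in (11) follow.

Suppose that (11) holds for $j-1$. In the search started from $x^{j-1}$, each term on the left of (8) is at most $k_j$. Lemma 4.2 gives $x^j\in\mathcal X_j$ with

$$
\Phi(x^j)-\Phi(z)+\tau\|A(z-x^j)\|^2\le\frac{24BR_{j-1}}{k_j^{3/2}}=3\cdot8^{-j}BR_j=\frac34\tau R_j^2.
$$

Since $\Phi(x^j)\ge\Phi(z)$, this proves (11) for $j$. Finally, $\Phi(\bar x)\le\Phi(x^s)$ and $\tau R_s^2=16B^2/(\tau\,64^s)$. $\square$

### 4.3. The convergence rate.

**Algorithm 4.3.** The main algorithm

**Step 0.** Input $D$ and an integer $N\ge2$. Let $s\ge0$ be the largest integer with $K_s\le N/2$.

**Step 1.** Compute $x_0=\mathrm{Refine}(0,D,s)$.

**Step 2.** For $t=1,\dots,\lceil N/2\rceil$, compute $x_t$ and $G_t$ by (2) with $\lambda=4/\tau$.

**Step 3.** Return $\hat x=x_t$ for an index $t\ge1$ that minimizes $\|G_t\|$.

**Theorem 4.4.** *Consider any instance of (TMV), let $D\ge\max_{x\in X}\|x\|_1$ and $N\ge2$, and put*

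$$
\varphi(N)=\min\Big\{1,\Big(\frac{684}{\log N}\Big)^3\Big\}.
$$

*Algorithm 4.3 solves at most $N$ subproblems and returns $\hat x\in X$ with*

$$
\operatorname{dist}(0,\partial\Phi(\hat x))^2\le\frac{512D^2}{\tau^2}\cdot\frac{\varphi(N)}N,\qquad\Phi(\hat x)-\Phi^*\le\frac{16D^2}\tau\,\varphi(N).\tag{12}
$$

*Moreover, with absolute implied constants:*

*(a) if $\kappa=D/(\tau\epsilon)\ge2$, then $N=O(\kappa^2/\log^3\kappa)$ suffices for $\hat x$ to be $\epsilon$-stationary;*

*(b) if $0<\eta\le D^2/\tau$, then $N=2^{O((D^2/(\tau\eta))^{1/3})}$ suffices for $\hat x$ to be a global $\eta$-minimizer.*

*Proof.* Step 1 uses at most $\lfloor N/2\rfloor$ subproblems. By Lemma 3.1, Step 2 uses $\lceil N/2\rceil$.

The maximality of $s$ gives $171(4^{s+1}-1)>\log N-1$. Hence $684\cdot4^s>\log N$, and so $64^{-s}\le\varphi(N)$. Applying Lemma 4.3 to a global minimizer $z$, we obtain

$$
\Phi(x_0)-\Phi^*\le\frac{16D^2}\tau\varphi(N).
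$$

By Lemma 2.5(ii), Step 2 does not increase $\Phi$. This proves the second bound in (12). Summing the inequalities of Lemma 2.5(ii) gives

$$
\frac N2\min_t\|G_t\|^2\le4\lambda\big(\Phi(x_0)-\Phi^*\big).\tag{13}
$$

Since $G_t\in\partial\Phi(x_t)$ and $\lambda=4/\tau$, the first bound follows.

For (a), take $N=\lceil512\cdot684^3\,\kappa^2/\log^3\kappa\rceil$. Then $N\ge\kappa$, so $\varphi(N)\le684^3/\log^3\kappa$, and the first bound in (12) is at most $\epsilon^2$. For (b), it suffices that $\log N\ge684\,(16D^2/(\tau\eta))^{1/3}$. $\square$

### 4.4. Two variants.

The bounds (12) do not involve $\Sigma$, but they deteriorate when $\tau$ is small or $D$ is large. The first variant uses only the constants that appear in (1), and gains one logarithm for every $\tau$.

**Proposition 4.5.** *Let $M\ge\max_{x\in X}\|x\|$, $N\ge512$ and $k=\lfloor\frac18\log(N/2)\rfloor$. With at most $N$ subproblems one can compute $\hat x\in X$ such that*

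$$
\operatorname{dist}(0,\partial\Phi(\hat x))^2\le\frac{384\,\theta^2M^2}{kN},\qquad\Phi(\hat x)-\Phi^*\le\frac{24\,\theta M^2}k.
$$

*Proof.* Put $c_i=\Sigma e_i/\sigma_i$. Then $\Sigma_ie_i=c_i+\sigma_ie_i$ and $\langle c_i,e_i\rangle=\sigma_i$, so $\|c_i\|\le\|\Sigma_ie_i\|\le\theta$ for $i\in S$. Thus $S_i(x)=2x_i\langle c_i/\theta,\theta x\rangle$ with $\|c_i/\theta\|\le1$.

In the definitions of $r_i$ and $W$, replace $A$ by $\theta I$ and $a_i$ by $c_i/\theta$. Problem (4) remains a subproblem, and $\operatorname{tr}W\le1$. The proof of Lemma 3.2 gives (6) with $\theta z-v$ in place of $Az-v$, after the nonnegative term $\tau\|A(z-x^+)\|^2$ is dropped.

Now repeat the proof of Lemma 4.2, calling a node good if

$$
\frac{\|z-y\|^2}{h^2}+\frac{\|\theta z-v\|^2}{g^2}\le b.
$$

The entries of $\omega$ sum to at most $1$, and the second relation in (7) applies to all $2n$ coordinates. Hence, if the root is good, some recorded point has value at most $\Phi(z)+24gh$.

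Take $y=v=0$, $h=M/\sqrt k$, $g=\theta M/\sqrt k$ and $b=2k$. The root is good for every $z\in X$, and the search solves at most $2^{8k}\le N/2$ subproblems. Its best point $x_0$ satisfies $\Phi(x_0)-\Phi^*\le24\theta M^2/k$. Finish with Steps 2 and 3 of Algorithm 4.3 for $\lambda=2\theta$. These steps are subproblems by the definition of $\theta$, and (13) completes the proof. $\square$

For comparison, the right-hand side of (1) is at least $2304\,\theta^2M^2/(N+2)$.

The second variant keeps the order $\epsilon^{-2}$ and adds an approximate second-order condition, measured in the $\ell_1$ norm.

**Corollary 4.6.** *Let $\epsilon>0$ and $0<\eta\le4/\tau$. With $2^{O((\tau\eta)^{-1/3})}\big(1+D/(\tau\epsilon)\big)^2$ subproblems one can compute an $\epsilon$-stationary point $x$ such that*

$$
\Phi(z)\ge\Phi(x)-\epsilon\|z-x\|_1-\eta\|z-x\|_1^2\qquad\text{for all }z\in X.
$$

*Proof.* Put $\lambda=4/\tau$ and $\delta=\epsilon/(2\lambda)$. Let $s$ be the least integer with $16/(\tau\,64^s)\le\eta/8$, so that $K_s=2^{O((\tau\eta)^{-1/3})}$. Let $J$ be the least nonnegative integer with $2^J\delta\ge2D$.

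Start from $\mathrm{Refine}(0,D,s)$, whose value is at most $\Phi^*+\eta D^2/8$, and proceed in rounds. In each round, apply (2) until $\|G_t\|\le\epsilon/2$, and call the resulting point $x$. Then, for $j=1,\dots,J$ in turn, compute $\bar x_j=\mathrm{Refine}(x,2^j\delta,s)$. As soon as

$$
\Phi(\bar x_j)\le\Phi(x)-4^j\eta\delta^2/8,
$$

start a new round from $\bar x_j$. If this happens for no $j$, return $x$.

Consider the returned point and $z\in X$. If $\|z-x\|_1\le\delta$, the convexity of $\Phi+\lambda\|\cdot\|^2$ gives

$$
\Phi(z)\ge\Phi(x)-\tfrac\epsilon2\|z-x\|-\lambda\|z-x\|^2\ge\Phi(x)-\epsilon\|z-x\|_1.
$$

Otherwise $2^{j-1}\delta<\|z-x\|_1\le2^j\delta$ for some $1\le j\le J$, and Lemma 4.3 gives

$$
\Phi(z)\ge\Phi(\bar x_j)-4^j\eta\delta^2/8>\Phi(x)-4^j\eta\delta^2/4\ge\Phi(x)-\eta\|z-x\|_1^2.
$$

It remains to count the subproblems. Each step (2) with $\|G_t\|>\epsilon/2$ decreases $\Phi$ by at least $\lambda\delta^2/4\ge\eta\delta^2/4$. A round that restarts at index $j$ uses at most $1+jK_s\le4^jK_s$ further subproblems, and decreases $\Phi$ by a further $4^j\eta\delta^2/8$ or more. The total decrease is at most $\eta D^2/8$, so all this work uses at most $K_sD^2/\delta^2$ subproblems. The initial call and the end of the last round add at most $1+(J+1)K_s$. Since $D/\delta=8D/(\tau\epsilon)$, the bound follows. $\square$

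## 5. A lower bound for the objective gap.

We show that the exponent $1/3$ in Theorem 4.4(b) is inherent in the model. By the sparsification lemma of Impagliazzo, Paturi and Zane [11], ETH implies the following statement. There is $c_0>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $n_0$ variables and $m_0$ clauses in time $2^{c_0(n_0+m_0)}$ times a polynomial.

**Theorem 5.1.** *Assume ETH and fix a rational $\tau>0$. There is $c>0$ such that no deterministic algorithm computes a global $\eta$-minimizer, for all rational $\eta>0$ and all rational instances of (TMV) with $l\ge0$, in time $2^{c(\tau\eta)^{-1/3}}$ times a polynomial in the input length.*

*Proof.* Take a 3-CNF formula in which the literals of each clause involve distinct variables. For each clause $C$, introduce two new binary variables and form the equation

$$
(\text{sum of the literals of }C)-(\text{sum of the two new variables})-1=0,
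$$

where the negation of a variable is one minus that variable. The formula is satisfiable if and only if these equations have a binary solution. They involve $k=n_0+2m_0$ variables and have the form

$$
E_C(\zeta):=\beta_{C0}+\sum_{i=1}^k\beta_{Ci}\zeta_i=0.
$$

Here $\beta_{C0}$ is an integer with $|\beta_{C0}|\le2$. Between two and five of the other coefficients are $\pm1$, and the rest vanish.

Let $e_0,\dots,e_k,f_0,\dots,f_k$ be an orthonormal basis of $\mathbb R^{2k+2}$, and put

$$
\delta=\frac1{6k},\qquad\nu=\frac1{600k\tau},\qquad\eta=\frac{\nu\delta^2}{200}.
$$

Define the *test vectors*

$$
t_i=e_i+f_i-e_0\quad(1\le i\le k),\qquad t_C=\beta_{C0}e_0+\sum_{i=1}^k\beta_{Ci}f_i.
$$

They satisfy $\|t_i\|\le2$ and $0<\|t_C\|\le3$. Each asset $a$ receives a vector $b_a$ from the following table, and we set $\Sigma_{aa'}=\nu^2\langle b_a,b_{a'}\rangle$.

| Assets | Vector $b_a$ | Weight $x_a$ | In $S$ |
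|---|---|---|---|
| one for each $i=1,\dots,k$ | $e_i$ | $\delta\zeta_i'$, with $0\le\zeta_i'\le1$ | yes |
| one for each $i=1,\dots,k$ | $f_i-2e_i$ | $\delta\zeta_i$, with $0\le\zeta_i\le1$ | no |
| two for each test vector $t$ | $t$ and $-t$ | fixed at $\delta$ | yes |
| one | $e_0+e_1+\dots+e_k$ | fixed at $\delta$ | no |
| one | $\delta f_0$ | $\zeta_0$, with $0\le\zeta_0\le1$ | no |

The weight column specifies $l$ and $u$. Take $\mu=0$ and $\rho=0$. The first four rows contain $4k+2m_0+1\le6k$ assets, so their total weight is at most $1$. Hence every pair $\zeta,\zeta'\in[0,1]^k$ extends to a feasible portfolio by a suitable choice of $\zeta_0$.

For a feasible portfolio, $\sum_ax_ab_a=\delta w$, where

$$
w=e_0+\zeta_0f_0+\sum_{i=1}^k\big[(1+\zeta_i'-2\zeta_i)e_i+\zeta_if_i\big].
$$

Therefore $x^T\Sigma x=\nu^2\delta^2\|w\|^2$ and $S_a(x)=2\nu\delta x_a\langle b_a,w\rangle/\|b_a\|$. The sensitivities of the restricted assets, divided by $2\nu\delta^2$, are

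$$
\zeta_i'(1+\zeta_i'-2\zeta_i),\qquad\pm\frac{\zeta_i'-\zeta_i}{\|t_i\|},\qquad\pm\frac{E_C(\zeta)}{\|t_C\|}.\tag{14}
$$

Suppose first that the formula is satisfiable. Let $\zeta=\zeta'$ be a binary solution of the equations. All numbers in (14) vanish, and $\|w\|^2\le k+2\le3k$. Thus

$$
\Phi^*\le3k\tau\nu^2\delta^2=\eta.
$$

Next, let $x$ be any feasible portfolio with $\Phi(x)<4\eta$. Since (14) contains opposite pairs,

$$
\Phi(x)\ge\max_{a\in S}S_a(x)-\min_{a\in S}S_a(x)\ge\max_{a\in S}|S_a(x)|.
$$

So every number in (14) has absolute value below $0.01$. It follows that $|\zeta_i'-\zeta_i|<0.02$, that $|E_C(\zeta)|<0.03$, and that

$$
\zeta_i'(1-\zeta_i')=\zeta_i'(1+\zeta_i'-2\zeta_i)-2\zeta_i'(\zeta_i'-\zeta_i)<0.05.
$$

Thus $\zeta_i'$ is within $0.1$ of $\{0,1\}$, and $\zeta_i$ is within $0.12$ of $\{0,1\}$. Let $\hat\zeta$ be the nearest binary vector to $\zeta$. Each integer $E_C(\hat\zeta)$ has absolute value below $0.03+5\cdot0.12<1$, so it is zero.

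We can therefore decide satisfiability by computing a global $\eta$-minimizer, rounding its vector $\zeta$, and checking the equations. Indeed, for a satisfiable formula this point has value at most $2\eta$. The instance is constructed in polynomial time, and

$$
(\tau\eta)^{-1/3}=(4\,320\,000)^{1/3}\,k\le326\,(n_0+m_0).
$$

Any $c\le c_0/326$ proves the theorem. $\square$

The hard instances use assets with fixed weights, unrestricted assets and a singular covariance matrix, all of which (TMV) allows.

**Corollary 5.2.** *Assume ETH and fix a rational $\tau>0$. No deterministic algorithm with running time polynomial in $N$ and the input length guarantees $\Phi(\hat x)-\Phi^*=o(1/\log^3N)$ uniformly over the rational instances with $l\ge0$.*

*Proof.* Suppose that such an algorithm exists, and fix $c'>0$. For all sufficiently small $\eta$, the choice $N=\lceil2^{c'(\tau\eta)^{-1/3}}\rceil$ gives a global $\eta$-minimizer. Larger values of $\eta$ are covered by a constant $N$. Taking $c'$ small enough contradicts Theorem 5.1. $\square$

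## 6. Conclusions.

We have shown that the multipliers of a convex majorant guide a global search for the trade-off model, and that the size of this search does not depend on the number of assets. For fixed $\tau$ and $D$, the number of exactly solved subproblems needed for an $\epsilon$-stationary point drops from $O(\epsilon^{-2})$ to $O(\epsilon^{-2}/\log^3(1/\epsilon))$, with no assumption on the iterates. The same output has a global objective gap of $O(1/\log^3N)$, and under ETH no algorithm with running time polynomial in $N$ and the input length improves this order. It remains open whether the exponent $2$ in the stationarity bound can be lowered uniformly in the number of assets, and whether pruning can make the search practical.
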